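# A Hierarchy of Chernoff–Hellinger Exponents for Exact Recovery in the General Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a prescribed grouping of the communities in the $d$-uniform hypergraph stochastic block model, with $d\ge3$, logarithmic degrees and fixed positive parameters. For graphs, one Chernoff–Hellinger divergence governs this task, with or without a limit on running time. For hypergraphs we identify $d-1$ divergences $D_2\le\dots\le D_d$, of which the last gives the statistical threshold.

Exact recovery is achievable in polynomial time if $D_2>1$, and in time $\exp(n/(\log n)^{2/(r-2)-o(1)})$ if $D_r>1$ with $r\ge3$. Conversely, for $r<d$, polynomials of degree $cn/(\log n)^{2/(r-1)}$ have mean squared error at least $n^{-D_r-o(1)}$ at each node.

We construct models in which all these divergences differ and $D_3/D_2$ is arbitrarily large. For the $3$-uniform examples, $D_2=1$ is the sharp threshold for all polynomial-time algorithms, provided noisy 3-XOR with $O(n\log n)$ equations is hard to detect. Under this assumption, a community can be easy to find almost exactly and statistically possible to find exactly, yet hard to find exactly.

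## I. Introduction

Algorithms for exact recovery in the stochastic block model (SBM) usually have two stages. A global step classifies almost every node, and a local test corrects the remainder. For graphs this loses nothing. Abbe and Sandon [2] characterized the groupings of communities that can be recovered exactly, in terms of the Chernoff–Hellinger divergence, and recovered all of them efficiently.

Zhang and Tan [1] carried this approach to the $d$-uniform hypergraph SBM ($d$-HSBM). They introduced the generalized Chernoff–Hellinger (GCH) divergence and showed that it gives the threshold for recovering all communities. Their polynomial-time algorithm excludes the set $\Xi$ of parameters for which two communities have equal *second-order degree profiles*. They conjectured that the threshold persists on $\Xi$, and suggested that tensor methods might attain it. Later work treated non-uniform hypergraphs [3] and recovery from the similarity matrix [4], again starting from pair counts.

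Some difficulty on $\Xi$ is to be expected. The example in [1] is a planted parity problem, whose labels are believed to be hard to estimate at all [5]. We ask what happens to the communities that *can* be found almost exactly. We show that hidden labels elsewhere in the hypergraph change the error exponent of these visible communities, and we compute the change. The Bayes test at a node uses the true labels of its neighbors. A polynomial of limited degree gains nothing beyond a coarsened version of those labels, even at error rates of order $1/n$.

### A. Main Contributions

All results assume $d\ge3$ and fixed positive parameters.

1. We prove an unconditional lower bound on the mean squared error of polynomials of nearly linear degree (Theorem 1). Its exponent $D_r$ is the GCH-divergence of an explicit quotient of the model.
2. For each $r$, we give an algorithm that achieves exact recovery when $D_r>1$ (Theorem 3). The logarithm of its running time at level $r+1$ agrees, up to a factor $(\log n)^{o(1)}$, with the degree at which the converse for level $r$ stops. The last level attains the statistical limit (Theorem 2).
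3. We construct models with $D_2<D_3<\dots<D_d$. In these models, any algorithm that succeeds when $D_r<1$ detects noisy XOR of some arity greater than $r$ (Theorem 4).

### B. Organization

Section II sets up the problem, and Section III states the results. Sections IV and V present and analyze the algorithm. Section VI proves the converses, and Section VII treats the examples. Section VIII concludes.

## II. Preliminaries and Problem Statement

### A. The model

Fix $d\ge3$, $k\ge2$, a positive probability vector $\mathbf p$ on $[k]$, and a symmetric function $Q:[k]^d\to(0,\infty)$. Put $\rho=\log n/n^{d-1}$. The labels $Z_1,\dots,Z_n$ are independent with law $\mathbf p$. Given the labels, the hyperedge indicators $Y_e$, for $d$-subsets $e\subseteq[n]$, are independent Bernoulli variables with means $\rho Q(Z_e)$.

### B. Notation

For nonempty $A\subseteq[k]$, let $p_A=\sum_{i\in A}p_i$ and $\mathcal V_A=\{v:Z_v\in A\}$. When an argument of $Q$ is a set $A$, we average that argument over $\mathbf p(\cdot\mid A)$, independently of the other arguments. The *star* of a node is the set of present hyperedges containing it. Constants and $o(1)$ terms may depend on the model. "With high probability" means with probability $1-o(1)$.

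### C. Objective

The target is a partition $\mathcal A$ of $[k]$ into at least two *groups*.

**Definition 1 (Exact recovery).** An estimator outputs a partition of $[n]$ into at most $k$ *blocks*. It *recovers* $\mathcal A$ if every block is contained in $\mathcal V_I$ for some $I\in\mathcal A$. It achieves *exact recovery* if this happens with high probability.

Thus the groups must be correct up to the naming of the blocks. When all groups are singletons, this is the criterion of [1].

## III. Main Results and Discussions

### A. Separation between communities

Let $\mathcal P$ be a partition of $[k]$ into *cells*. For a cell $A$ and a multiset $\mathbf m$ of $d-1$ cells with multiplicities $m_B$, put
$$R_{\mathbf m}=\prod_{B\in\mathcal P}\frac{p_B^{m_B}}{m_B!},\qquad \mu_{A,\mathbf m}=R_{\mathbf m}\,Q(A,\mathbf m).$$
With $\varphi_t(x,y)=tx+(1-t)y-x^ty^{1-t}$, define
$$D_+^{\mathcal P}(A,B)=\max_{t\in[0,1]}\sum_{\mathbf m}\varphi_t(\mu_{A,\mathbf m},\mu_{B,\mathbf m}).\tag{1}$$
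This is the GCH-divergence of the quotient model in which each cell is one community. For the partition into singletons it is the divergence $D_+(i,j)$ of [1], in the limit $n\to\infty$.

**Definition 2 (Stable partition).** For $2\le r\le d$, the partition $\mathcal P$ is *$r$-stable* if
$$Q(i,i_2,\dots,i_r,A_{r+1},\dots,A_d)=Q(i',i_2,\dots,i_r,A_{r+1},\dots,A_d)\tag{2}$$
for all $i,i'$ in a common cell, all $i_2,\dots,i_r\in[k]$, and all cells $A_{r+1},\dots,A_d$.

By averaging, (2) extends to unions of cells. By symmetry, if at most $r$ arguments of $Q$ are labels and the rest are cells, the value depends only on the cells of those labels.

By Lemma 1 below, there is a unique coarsest $r$-stable partition $\mathcal P_r$. Write $\bar i$ for the cell containing $i$.

**Definition 3 (Level-$r$ divergence).**
$$D_r=\min\big\{D_+^{\mathcal P_r}(\bar i,\bar j):\ i,j\text{ lie in different groups of }\mathcal A\big\}.$$

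In particular, $D_r=0$ if some cell meets two groups.

**Lemma 1.** *The partition $\mathcal P_r$ exists, and $\mathcal P_{r+1}$ refines it. Moreover,*
$$D_2\le\dots\le D_d=\min\{D_+(i,j): i,j\text{ in different groups}\}.$$
*Outside $\Xi$, all cells of $\mathcal P_2$ are singletons, so $D_2=D_d$.*

The proof is in Appendix A.

### B. Main results

**Theorem 1 (Converse for polynomials).** *Let $2\le r<d$. There is $c>0$ such that, for every node $v$ and all real polynomials $(f_I)_{I\in\mathcal A}$ in $Y$ of degree at most*
$$L_r=\frac{cn}{(\log n)^{2/(r-1)}},$$
*we have*
$$\sum_{I\in\mathcal A}\mathbb E\big(f_I(Y)-\mathbf 1\{Z_v\in I\}\big)^2\ \ge\ n^{-D_r-o(1)}.$$
*This remains true if the coefficients of the $f_I$ are arbitrary functions of the star of $v$ and of the $\mathcal P_r$-cells of all other nodes.*

**Theorem 2 (Statistical converse).** *If $D_d<1$, every estimator recovers $\mathcal A$ with probability $o(1)$.*

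**Theorem 3 (Achievability).** *Let $2\le r\le d$. If $D_r>1$, Algorithm 1 at level $r$ achieves exact recovery of $\mathcal A$ in time $T_r(n)$, where*
$$T_2(n)=n^{O(1)},\qquad T_r(n)=\exp\Big(\frac{n\,(\log\log n)^{O(1)}}{(\log n)^{2/(r-2)}}\Big)\quad(r\ge3).$$

We make three remarks.

1. If $D_r<1$, the polynomials of Theorem 1 have total expected squared error at least $n^{1-D_r-o(1)}\to\infty$. If also $D_{r+1}>1$, the algorithm at the next level makes no error with high probability.
2. The exponent in Theorem 1 is exact for the class with side information. The local rule (5), run with the true cells and parameters, has degree zero in that class. The bound (7) applies to it, since a Bernoulli moment generating function is at most the Poisson one with the same mean.
3. For singleton groups, Theorems 2 and 3 recover the threshold of [1] outside $\Xi$. With $r=d$, they show that its statistical content holds on $\Xi$ for positive $Q$.

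### C. Models in which all levels differ

**Example 1.** Fix distinct positive rationals $a,b$ and a rational $\theta\in(0,1)$. A label is $0$ with probability $1/2$. Otherwise it is a uniform sign vector $x=(x(3),\dots,x(d))$.

Set $Q=b$ if any argument is $0$. On sign vectors $x_1,\dots,x_d$, set $Q=Q_d$, where
$$Q_r=a+\frac{a\theta}{d-2}\sum_{s=3}^r\Psi_s,\qquad \Psi_s=\binom ds^{-1}\sum_{J\subseteq[d],\,|J|=s}\ \prod_{j\in J}x_j(s).$$
The target $\mathcal A$ separates community $0$ from all the others.

An instance of *noisy $s$-XOR* consists of independent pairs $(J,y)$, where $J$ is a uniform $s$-subset of $[n]$ and $y$ is a sign. In the planted case, $y$ has conditional mean $\theta\prod_{u\in J}\xi_u$ for a hidden uniform $\xi\in\{\pm1\}^n$. In the null case, it has conditional mean zero. The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases.

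**Theorem 4 (Converse by reduction).** *In Example 1, the following hold.*

*(i) $0<D_2<D_3<\dots<D_d$, and $D_3/D_2\to\infty$ as $b\to a$.*

*(ii) Let $r<d$ and $D_r<1$. Suppose an estimator runs in time $T(n)$ and recovers $\mathcal A$ with probability not tending to zero. Then, for some $s\in\{r+1,\dots,d\}$, noisy $s$-XOR with $O(n\log n)$ equations has a test that runs in time $T(n)+n^{O(1)}$ and has advantage not tending to zero.*

Scaling $a$ and $b$ by a common factor scales every $D_r$ by that factor. Hence every regime $D_r<1<D_{r+1}$ occurs.

For $d=3$, assume that noisy 3-XOR with $O(n\log n)$ equations has no polynomial-time test with nonvanishing advantage. Assumptions of this type go back to [13], [14], and known polynomial-time tests need about $n^{3/2}$ equations. Theorems 3 and 4 then place the polynomial-time threshold of Example 1 exactly at $D_2=1$.

For instance, give the labels $0,+1,-1$ probabilities $\frac12,\frac14,\frac14$. Let $Q$ be $81$, $196$ or $4$ according as the product of the three labels is $0$, $+1$ or $-1$. Concavity in $t$ gives $\max_t\varphi_t\le2\varphi_{1/2}$, so
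$$D_2\le\tfrac18,\qquad D_3\ge\tfrac{37}{16},\qquad D_+(+1,-1)=9.$$
All three communities are statistically recoverable, and thresholding the degrees finds $\mathcal V_{\{0\}}$ up to $o(n)$ nodes. Under the assumption, no polynomial-time algorithm finds this set exactly.

A stronger assumption gives the entire hierarchy. Suppose that, for all $3\le s\le d$ and $\varepsilon>0$, no such test for $s$-XOR runs in time $\exp(n/(\log n)^{2/(s-2)+\varepsilon})$. Let $\chi>0$ with $2/\chi$ not an integer. Then the threshold of Example 1 for running time $\exp(n/(\log n)^\chi)$ is
$$D_r=1,\qquad r=\min\{d,\,2+\lfloor2/\chi\rfloor\}.$$

### D. Comparisons with prior results

Kunisky [6] proved testing lower bounds for general block models in terms of their *marginal order*. They have the same degree scale as Theorem 1. Low-degree estimation bounds were introduced by Schramm and Wein [7] and sharpened in [8], [9]. Those bounds identify regimes in which polynomials do essentially no better than a trivial estimator. In Example 1, testing and almost exact recovery of the target are both easy, and the obstruction appears only in a large-deviation exponent. We know of no earlier bound of this kind for the HSBM.

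Our proof uses a dual certificate on the joint space of labels and observations, as in Sohn and Wein [8]. Its intermediate step compares two planted laws, as in [10], [11]. The new ingredients are a reduction of the error exponent to this comparison and a resampling construction of the certificate. The latter has coefficients of size $C^m$ on $m$ hyperedges, which allows nearly linear degree. Deducing hardness of recovery from hardness of testing has precedent at the Kesten–Stigum threshold [12].

The algorithm combines known tools: Kikuchi matrices [15]–[17], correlation rounding [20] and cut-norm approximation [21]. Subexponential algorithms for planted constraint satisfaction appear in [19], and the sharp trade-off for XOR in [18]. Repeatedly using coarse labels to expose finer ones resembles color refinement and the staircase mechanism of [22].

## IV. The Two-Stage Algorithm

### A. Hypergraph splitting

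Replacing every $Y_e$ by a Poisson variable with the same mean costs $O(n^d\rho^2)=o(1)$ in total variation, because $d\ge3$. We therefore analyze the algorithm in the Poisson model.

Distribute the hyperedges independently among $2k-1$ *batches*, each chosen with probability $1/\log\log n$, and a *remainder*. Order the nodes of each batched hyperedge uniformly at random. Given the labels, the batches and the remainder are independent. Within a batch, ordered tuples of distinct nodes have independent Poisson counts with means $\lambda Q/n^{d-1}$, where
$$\lambda=\frac{\log n}{d!\,\log\log n}.$$

### B. Finding the cells (Stage 1)

For an order-$r$ tensor $M$ and vectors $x=(x^1,\dots,x^r)$ with entries in $[-1,1]$, write
$$M(x)=\sum_{u_1,\dots,u_r} M_{u_1\dots u_r}x^1_{u_1}\cdots x^r_{u_r},\qquad \|M\|_\square=\max_xM(x).$$
Let $M^\circ$ be $M$ minus its average over the first index.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ such that, for fixed $r\ge2$ and $K,\eta>0$, some algorithm running in time $T_r(n)$ has the following guarantee. Let $W$ be an order-$r$ tensor with sides at most $n$ and independent Poisson entries of mean at most $K\lambda/n^{r-1}$. Given $W$, with high probability the algorithm returns $x$ with*
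$$(\mathbb EW^\circ)(x)\ge c_0\|\mathbb EW^\circ\|_\square-\eta\lambda n.$$

The proof is in Appendix B.

Let $\Delta$ be the smallest nonzero absolute difference between the two sides of (2), over all labels and all nonempty sets $A_j\subseteq[k]$. Take $\Delta=1$ if there is none. Put $\gamma=c_0p_{\min}^d\Delta$ and $\kappa=\gamma/(8k)$.

**Algorithm 1, Stage 1.** Start with the single block $[n]$. Perform $k-1$ rounds, each using two fresh batches.

1. For every $d$-tuple $(V_1,\dots,V_d)$ of current blocks, with repetition allowed, use the first batch to form the tensor on $V_1\times\dots\times V_r$ given by
$$W_{u_1\dots u_r}=\#\{\text{hyperedges }(u_1,\dots,u_d):\ u_j\in V_j\text{ for all }j>r\}.\tag{3}$$
Form $W'$ likewise from the second batch.
2. Apply Lemma 2 to $W$ with $K=Q_{\max}$ and $\eta=\gamma/4$. Give each $v\in V_1$ the score
$$X_v=\lambda^{-1}\sum_{u_2,\dots,u_r}W'_{vu_2\dots u_r}x^2_{u_2}\cdots x^r_{u_r}.\tag{4}$$
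3. Call $\zeta\in\mathbb R$ a *cut* if fewer than $p_{\min}n/2$ scores lie in $[\zeta-\kappa,\zeta+\kappa]$ and at least $p_{\min}n/2$ lie on each side of this interval. If some tuple has a cut, choose one such tuple and cut, and split $V_1$ at $\zeta$.

### C. Local refinements (Stage 2)

Index the resulting blocks by $A$. Define $\widehat\mu_{A,\mathbf m}$ by substituting the block proportions and the normalized block densities of the last batch into the formula for $\mu_{A,\mathbf m}$.

Let $N_{v,\mathbf m}$ count the hyperedges of the remainder that contain $v$ and whose other nodes have block multiset $\mathbf m$. Simultaneously assign every node $v$ to a maximizer of
$$\mathrm{sc}_v(A)=\sum_{\mathbf m}\big(N_{v,\mathbf m}\log\widehat\mu_{A,\mathbf m}-\widehat\mu_{A,\mathbf m}\log n\big).\tag{5}$$

The algorithm makes a bounded number of calls to Lemma 2. All other steps take polynomial time.

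## V. Theoretical Guarantees of Algorithm 1 (Theorem 3)

Condition on labels for which community $i$ has size $(p_i+o(1))n$ for every $i$. This holds with high probability.

### A. Guarantees of Stage 1

**Lemma 3.** *With high probability, the blocks produced by Stage 1 can be indexed by $A\in\mathcal P_r$ so that each differs from $\mathcal V_A$ in $o(n)$ nodes.*

*Proof.* We maintain the following invariant. The blocks agree, up to $o(n)$ nodes, with $(\mathcal V_A)_{A\in\mathcal P}$ for a partition $\mathcal P$ whose cells are unions of cells of $\mathcal P_r$. It holds initially.

Condition on the previous rounds, and let the blocks $V_1,\dots,V_d$ correspond to $A_1,\dots,A_d$. Put $\pi=\prod_{j>r}p_{A_j}$. Uniformly over distinct $u_1,\dots,u_r$,
$$\mathbb EW_{u_1\dots u_r}=\frac{\lambda}{n^{r-1}}\big(\pi\,Q(Z_{u_1},\dots,Z_{u_r},A_{r+1},\dots,A_d)+o(1)\big).\tag{6}$$
Given $x$, the score $X_v$ therefore has variance $O(1/\lambda)$ and mean $g(Z_v)+o(1)$, where
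$$g(i)=\frac{\pi}{n^{r-1}}\sum_{u_2,\dots,u_r}Q(i,Z_{u_2},\dots,Z_{u_r},A_{r+1},\dots,A_d)\,x^2_{u_2}\cdots x^r_{u_r}.$$
By (2), $g$ is constant on each cell of $\mathcal P_r$. By the inequalities of Chebyshev and Markov, with high probability $X_v=g(Z_v)+o(1)$ for all but $o(n)$ nodes of $V_1$.

*Every split preserves the invariant.* If $\zeta$ is a cut, then $|g(i)-\zeta|\ge\kappa/2$ for all $i\in A_1$. Otherwise almost all of community $i$ would score inside the interval. The split thus agrees, up to $o(n)$ nodes, with the division of $A_1$ by the sign of $g-\zeta$. Both sides are nonempty unions of cells of $\mathcal P_r$.

*A split occurs whenever $\mathcal P\ne\mathcal P_r$.* In this case $\mathcal P$ is not $r$-stable. So (2) fails for some $i,i'\in A_1$, some $i_j\in A_j$ for $2\le j\le r$, and some cells $A_{r+1},\dots,A_d$. Test (6) against
$$x^1_u=\pm p_{\min}\Big(\frac{\mathbf 1\{Z_u=i\}}{p_i}-\frac{\mathbf 1\{Z_u=i'\}}{p_{i'}}\Big),\qquad x^j_u=\mathbf 1\{Z_u=i_j\}.$$
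The entries of $x^1$ sum to $o(n)$, so centering has a negligible effect. Hence $\|\mathbb EW^\circ\|_\square\ge(p_{\min}^d\Delta-o(1))\lambda n$.

With high probability, the output $x$ of Lemma 2 then satisfies
$$\big(\tfrac34\gamma-o(1)\big)\lambda n\le(\mathbb EW^\circ)(x)\le\big(\max_{A_1}g-\min_{A_1}g+o(1)\big)\lambda n.$$
Two consecutive values of $g$ on $A_1$ must differ by at least $\gamma/(2k)=4\kappa$. Their midpoint is a cut.

At most $k-1$ splits are possible, which proves the lemma. ∎

### B. Guarantees of Stage 2

By Lemma 3 and Chebyshev's inequality, $\widehat\mu_{A,\mathbf m}=\mu_{A,\mathbf m}+o(1)$ with high probability. Condition on batches for which this and the conclusion of Lemma 3 hold.

Let $Z_v\in A\in\mathcal P_r$. The counts $N_{v,\mathbf m}$ are independent Poisson variables. Since $Q(Z_v,\mathbf m)=Q(A,\mathbf m)$, their means are $(\mu_{A,\mathbf m}+o(1))\log n$, uniformly in $v$. For any cell $B$ and any $t\in[0,1]$,
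$$\mathbb P\big(\mathrm{sc}_v(B)\ge\mathrm{sc}_v(A)\big)\le\mathbb E\,e^{(1-t)(\mathrm{sc}_v(B)-\mathrm{sc}_v(A))}=n^{-\sum_{\mathbf m}\varphi_t(\mu_{A,\mathbf m},\mu_{B,\mathbf m})+o(1)}.\tag{7}$$

If $D_r>1$, each cell lies within one group. Optimize over $t$ and take a union bound. The probability that some node is assigned to a cell of the wrong group is at most $n^{1-D_r+o(1)}=o(1)$. This proves Theorem 3. ∎

## VI. Proofs of the Converses (Theorems 1 and 2)

We first show that the star of a node and the cells of the other nodes leave an error of $n^{-D_r-o(1)}$. We then show that a polynomial cannot reduce this error by using the rest of the hypergraph.

### A. Ambiguous stars

The next lemma adapts the ambiguous-node calculation of [1], [2] to neighbors whose labels are only partly known.

**Lemma 4.** *Let $\mathcal P$ be $r$-stable, and let $i\in A\in\mathcal P$ and $j\in B\in\mathcal P$. Condition on the cells of the nodes in a set $V\not\ni v$, with each cell $C$ occurring $(p_C+o(1))n$ times. Let $P_i$ be the law of the star of $v$ within $V\cup\{v\}$, given $Z_v=i$. Then*
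$$\sum_y\min\{P_i(y),P_j(y)\}\ge n^{-D_+^{\mathcal P}(A,B)-o(1)}.$$

*Proof.* The sum in (1) is concave in $t$ and vanishes at both endpoints. Choose a maximizer $t\in(0,1)$, and put $\nu_{\mathbf m}=\mu_{A,\mathbf m}^t\mu_{B,\mathbf m}^{1-t}$ and $\tau_{\mathbf m}=\lfloor\nu_{\mathbf m}\log n\rfloor$. Stationarity gives
$$\sum_{\mathbf m}\nu_{\mathbf m}\log\frac{\mu_{A,\mathbf m}}{\mu_{B,\mathbf m}}=\sum_{\mathbf m}(\mu_{A,\mathbf m}-\mu_{B,\mathbf m}).\tag{8}$$

Let $\mathcal Y$ consist of the stars that have $\tau_{\mathbf m}$ hyperedges of each cell type $\mathbf m$, any two meeting only in $v$. Choosing these $O(\log n)$ hyperedges one at a time gives
$$|\mathcal Y|=n^{o(1)}\prod_{\mathbf m}\frac{(R_{\mathbf m}n^{d-1})^{\tau_{\mathbf m}}}{\tau_{\mathbf m}!}.$$

Fix $y\in\mathcal Y$ and condition on the labels of its nodes. All but $O(n^{d-2}\log n)$ possible hyperedges at $v$ avoid the other nodes of $y$. By stability, such a hyperedge of type $\mathbf m$ has probability $\rho Q(A,\mathbf m)$. By Jensen's inequality, all hyperedges outside $y$ are absent with probability at least $n^{-\sum\mu_{A,\mathbf m}-o(1)}$, uniformly in the conditioned labels.

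Now average over those labels. The hyperedges of $y$ are disjoint apart from $v$, so
$$P_i(y)\ge n^{-\sum\mu_{A,\mathbf m}-o(1)}\prod_{\mathbf m}\big(\rho Q(A,\mathbf m)\big)^{\tau_{\mathbf m}}.$$
Stirling's formula and (8) yield
$$|\mathcal Y|\,P_i(y)\ge n^{-\sum_{\mathbf m}[\mu_{A,\mathbf m}-\nu_{\mathbf m}+\nu_{\mathbf m}\log(\nu_{\mathbf m}/\mu_{A,\mathbf m})]-o(1)}=n^{-D_+^{\mathcal P}(A,B)-o(1)}.$$
The same bound holds for $P_j(y)$. Sum over $\mathcal Y$. ∎

### B. Fixing a few labels

Let $V=[n]\setminus\{v\}$, and fix a cell $\sigma_u\in\mathcal P_r$ for each $u\in V$. Let $\mathbb E_\sigma$ refer to the hypergraph on $V$ whose labels are independent with laws $\mathbf p(\cdot\mid\sigma_u)$. Let $\mathbb E_{\sigma,S}$ refer to the same model with the labels on $S\subseteq V$ fixed to arbitrary values in their cells.

**Lemma 5.** *If $c$ is small enough, then for $|S|\le\log^2n$ and every polynomial $g$ of degree at most $L_r$,*
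$$(\mathbb E_\sigma g)^2\le(1+o(1))\,\mathbb E_{\sigma,S}[g^2],$$
*uniformly in $g$, $\sigma$, $S$ and the fixed labels.*

*Proof.* Let $z$ be the random labeling with $S$ fixed. Let $z'$ be an independent labeling with no labels fixed. Write $z^U$ for the labeling equal to $z'$ on $U$ and to $z$ elsewhere. For a set $\alpha$ of hyperedges, put $Q^\alpha(z)=\prod_{e\in\alpha}Q(z_e)$.

*Step 1: an exact expansion.* A *history* is a possibly empty sequence $H=(\beta_1,\dots,\beta_T)$ of disjoint nonempty sets of hyperedges with the following property. Put $U_0=S$, and let $U_t$ be the set of nodes of $\beta_t$ outside $U_0\cup\dots\cup U_{t-1}$. Then every $e\in\beta_t$ must meet $U_{t-1}$. Define $\beta(H)=\bigcup_t\beta_t$ and
$$w_H=\prod_{t=1}^T\prod_{e\in\beta_t}\Big(Q\big(z_e^{U_{t-1}\cup U_t}\big)-Q\big(z_e^{U_t}\big)\Big).$$

Fix $\alpha$. For histories with $\beta(H)\subseteq\alpha$, put $\mathcal R(H)=\mathbb E[w_HQ^{\alpha\setminus\beta(H)}(z^{U_T})]$. In each factor of $Q^{\alpha\setminus\beta(H)}$, substitute
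$$Q(z_e^{U_T})=Q(z_e)+\big(Q(z_e^{U_T})-Q(z_e)\big)$$
and expand. The difference vanishes unless $e$ meets $U_T$.

Consider the term in which the differences are taken on a nonempty set $\beta_{T+1}$. Exchange $z_u$ and $z'_u$ for every $u\in U_{T+1}$. This preserves the joint law, since $U_{T+1}\cap S=\emptyset$. It leaves $w_H$ unchanged, turns $z$ into $z^{U_{T+1}}$, and turns $z^{U_T}$ into $z^{U_T\cup U_{T+1}}$. Therefore
$$\mathcal R(H)=\mathbb E\big[w_HQ^{\alpha\setminus\beta(H)}(z)\big]+\sum_{\beta_{T+1}}\mathcal R(H,\beta_{T+1}).$$

For the empty history, $\mathcal R=\mathbb EQ^\alpha(z^S)=\mathbb EQ^\alpha(z')$. The recursion terminates because $\alpha$ is finite. It gives
$$\mathbb EQ^\alpha(z')=\sum_{\beta\subseteq\alpha}\mathbb E\big[F_\beta(z)\,Q^{\alpha\setminus\beta}(z)\big],\qquad F_\beta(z)=\sum_{H:\,\beta(H)=\beta}\mathbb E[w_H\mid z].\tag{9}$$
Here $F_\emptyset=1$, and $F_\beta$ does not depend on $\alpha$.

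*Step 2: size of the coefficients.* For each $e\in\beta_t$, mark the least node of $e\cap U_{t-1}$. Given $\beta$, the marks determine the history. Indeed, $\beta_1$ consists of the hyperedges marked in $U_0$, this determines $U_1$, and so on. There are thus at most $d^{|\beta|}$ histories with union $\beta$, and
$$|F_\beta|\le(dQ_{\max})^{|\beta|}.\tag{10}$$

*Step 3: support of the coefficients.* Call a node of $e\in\beta$ *private* if it lies neither in $S$ nor in another member of $\beta$. Call $\beta$ *admissible* if each of its members has at least $r+1$ non-private nodes. We claim that $F_\beta=0$ unless $\beta$ is admissible.

Suppose $e$ has at most $r$ non-private nodes, and consider any history with union $\beta$, say with $e\in\beta_t$. The private nodes of $e$ belong to $U_t$. Both terms in the factor of $e$ use $z'$ at these nodes, and no other factor involves them. Average over these coordinates of $z'$. Each term becomes a value of $Q$ with at most $r$ labels and otherwise cells. Corresponding labels in the two terms lie in the same cell, so the terms cancel by stability.

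*Step 4: the certificate.* Generate $Y$ from $z$, put $q_e=\rho Q(z_e)$, and define
$$\Phi=\sum_{|\beta|\le L_r}F_\beta(z)\prod_{e\in\beta}\frac{\rho\,(Y_e-q_e)}{q_e(1-q_e)}.$$
Given $z$, the factors indexed by $e$ are independent and centered. The product of such a factor with $Y_e$ has mean $\rho$. For $|\alpha|\le L_r$, equation (9) therefore gives
$$\mathbb E_{\sigma,S}\Big[\Phi\prod_{e\in\alpha}Y_e\Big]=\rho^{|\alpha|}\sum_{\beta\subseteq\alpha}\mathbb E\big[F_\beta(z) Q^{\alpha\setminus\beta}(z)\big]=\mathbb E_\sigma\prod_{e\in\alpha}Y_e.$$
We may take $g$ multilinear, so $\mathbb E_\sigma g=\mathbb E_{\sigma,S}[\Phi g]$. By Cauchy–Schwarz, it remains to show $\mathbb E\Phi^2\le1+o(1)$. Conditional orthogonality, (10) and Step 3 give
$$\mathbb E\Phi^2\le\sum_{\beta\text{ admissible},\ |\beta|\le L_r}(C\rho)^{|\beta|},\qquad C=\frac{2d^2Q_{\max}^2}{Q_{\min}}.$$

*Step 5: counting.* Let $\beta$ be admissible with $m$ hyperedges. Spread one unit of weight from each of its nodes outside $S$ equally over the hyperedges containing that node. Each hyperedge receives at most $d-(r+1)/2$. So $\beta$ has at most $dm-(r+1)m/2$ nodes outside $S$.

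List $\beta$ as a sequence of $dm$ nodes, which can be done in at least $m!$ ways. At least $(r+1)m/2$ positions contain a node of $S$ or repeat an earlier node. Each such position has at most $dm+|S|\le n$ possible values. The number of admissible sets of size $m$ is therefore at most
$$\frac{(2n)^{dm}}{m!}\Big(\frac{dm+|S|}{n}\Big)^{(r+1)m/2}.$$
Consequently
$$\mathbb E\Phi^2-1\le\sum_{1\le m\le L_r}\bigg[C'\,\frac{n\log n}{m}\Big(\frac{m+\log^2n}{n}\Big)^{(r+1)/2}\bigg]^m.$$
For $m\le\log^2n$, the bracket is at most $n^{-1/2+o(1)}$, since $r\ge2$. For larger $m$ it is at most
$$C''\log n\,(m/n)^{(r-1)/2}\le C''c^{(r-1)/2}\le\tfrac12$$
when $c$ is small. The sum is $o(1)$. ∎

### C. Proof of Theorem 1

Choose $i,j$ attaining $D_r$, and let $I$ be the group of $i$. Write $f=f_I$ and $X=\mathbf 1\{Z_v\in I\}$. Condition on the cells $\sigma$ of the other nodes. With high probability they satisfy the hypothesis of Lemma 4, so it suffices to prove the bound for such $\sigma$.

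Generate the star $y$ of $v$ in two steps. First declare each $e\ni v$ a *candidate* with probability $\rho Q_{\max}$, independently of the labels. Then keep each candidate with probability $Q(Z_e)/Q_{\max}$. Let $S$ be the set of nodes other than $v$ that lie in candidates. By a Chernoff bound, $\mathbb P(|S|>\log^2n)=n^{-\omega(1)}$.

Let $\mathcal G$ consist of the candidates, $y$, $Z_v$ and the labels on $S$. Given the candidates, the star depends on no labels outside $S\cup\{v\}$. So, given $\mathcal G$, the hypergraph on $V$ has exactly the law underlying $\mathbb E_{\sigma,S}$. Moreover, $f-X$ is then a fixed polynomial of degree at most $L_r$ in that hypergraph.

Define $\bar f(y)=\mathbb E_\sigma f(y,\cdot)$, which depends only on $y$ and $\sigma$. When $|S|\le\log^2n$, Lemma 5 gives
$$\mathbb E[(f-X)^2\mid\mathcal G]\ge(1-o(1))\,(\bar f(y)-X)^2.$$
Clipping $\bar f$ to $[0,1]$ preserves this inequality. Taking expectations,
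$$\mathbb E(f-X)^2\ge(1-o(1))\sum_y\Big[p_iP_i(y)(1-\bar f(y))^2+p_jP_j(y)\bar f(y)^2\Big]-n^{-\omega(1)}.$$
The sum is at least $\frac12p_{\min}\sum_y\min\{P_i(y),P_j(y)\}$. By Lemma 4, this is at least $n^{-D_r-o(1)}$. ∎

### D. Proof of Theorem 2

Let $U$ be the first $\lfloor n/\log^3n\rfloor$ nodes. Generate the hyperedges with at least two nodes in $U$ through candidates, as above. Let $U'$ be the set of nodes of $U$ in no such candidate. A node is excluded with probability $O(\log^{-2}n)$, so $|U'|\ge|U|/2$ with high probability.

Reveal these candidates and all labels outside $U'$. For $v\in U'$, the pairs consisting of $Z_v$ and its star into $[n]\setminus U$ are conditionally independent. The remaining observations carry no information about them.

With high probability the labels outside $U$ satisfy the hypothesis of Lemma 4, for the partition into singletons. The Bayes error for the group of each $v\in U'$ is then at least $n^{-D_d-o(1)}$. All groups are therefore guessed correctly with probability at most
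$$\big(1-n^{-D_d-o(1)}\big)^{|U|/2}+o(1)=o(1).$$
Whenever an estimator recovers $\mathcal A$, naming its blocks at random gives all groups correctly with probability at least $k^{-k}$. The theorem follows. ∎

## VII. Proof of Theorem 4

### A. The divergences

We claim that $\mathcal P_r$ consists of $\{0\}$ and the classes of sign vectors that agree in coordinates $3,\dots,r$. This partition is $r$-stable. Indeed, for $s\le r$ the function $\Psi_s$ depends only on cells. For $s>r$, each of its monomials contains a sign that is averaged out.

Conversely, labels $i$ in one cell of $\mathcal P_r$ have the same function
$$(i_2,\dots,i_r)\mapsto Q(i,i_2,\dots,i_r,[k],\dots,[k]).$$
Its mean is $b$ for $i=0$, and $b+2^{1-d}(a-b)\ne b$ otherwise. For $i=x_1\neq0$ and $3\le s\le r$, restrict the function to sign vectors. Its Fourier coefficient at $x_2(s)\cdots x_s(s)$ is a fixed nonzero multiple of $x_1(s)$. This proves the claim.

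It follows that
$$D_r=\frac1{2^{d-1}(d-1)!}\min_{x_1}\max_t\ \mathbb E_{x_2,\dots,x_d}\,\varphi_t(b,Q_r).\tag{11}$$
We have $D_2>0$ because $a\ne b$. Given $x_1$, the increment $Q_{r+1}-Q_r$ is centered, nonconstant and independent of $Q_r$. The function $\varphi_t(b,\cdot)$ is strictly convex for $0<t<1$, and the maximizers in (11) are interior. Jensen's inequality gives $D_{r+1}>D_r$.

As $b\to a$, we have $D_2\to0$, while $D_3$ has a positive limit. This proves (i).

### B. The reduction

For $r\le s\le d$, let $\mathsf H_s$ be the Poisson version of Example 1 with $Q_s$ in place of $Q_d$. By (11), the statistical divergence of $\mathsf H_r$ is $D_r<1$. Theorem 2 shows that the estimator succeeds under $\mathsf H_r$ with probability $o(1)$. Hence, for some $s>r$, the difference between its success probabilities under $\mathsf H_s$ and $\mathsf H_{s-1}$ does not tend to zero.

Given an instance of noisy $s$-XOR, construct a hypergraph as follows.

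1. Sample $\mathcal V_{\{0\}}$ and all sign coordinates except the $s$-th. Sample the hyperedges meeting $\mathcal V_{\{0\}}$ at Poisson rate $\rho b$. Sample the other hyperedges at rate $\rho\,(Q_{s-1}-\frac a{d-2})$, which is nonnegative.
2. Read a Poisson number of equations, with mean $\frac{2a\rho}{d-2}\binom nd=\Theta(n\log n)$. A supply of twice this mean suffices with high probability.
3. For each equation $(J,+1)$ read, extend $J$ to a uniformly random $d$-set. Add it as a hyperedge if it avoids $\mathcal V_{\{0\}}$.

In the planted case, identify $\xi$ with the $s$-th sign coordinate. By Poisson thinning, Step 3 adds independent counts at rate $\frac{a\rho}{d-2}(1+\theta\Psi_s)$. In the null case the rate is $\frac{a\rho}{d-2}$. Up to $o(1)$ in total variation, the construction therefore produces $\mathsf H_s$ and $\mathsf H_{s-1}$, respectively.

Run the estimator and accept if it recovers $\mathcal A$. The test can check this, because it sampled $\mathcal V_{\{0\}}$ itself. This proves (ii). ∎

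## VIII. Conclusion and Future Directions

For positive parameters, the GCH threshold of [1] extends to $\Xi$ as a statistical statement. If noisy 3-XOR is hard, its computational content does not extend, even for a community that is easy to find almost exactly. The divergences $D_r$ quantify the loss.

Two limitations remain. First, Theorem 1 concerns the mean squared error of polynomials, and it does not by itself exclude other algorithms or rounded polynomials. Our converse for arbitrary algorithms is conditional and covers only Example 1, so a reduction for every model would be desirable. Second, we have not treated the boundary cases $D_r=1$ or vanishing entries of $Q$.

## Appendix A: Proof of Lemma 1

The partition into singletons is $r$-stable. Let $\mathcal P$ and $\mathcal P'$ be $r$-stable, and let $\mathcal J$ be their finest common coarsening. Equation (2), with the $A_j$ taken from $\mathcal J$, holds whenever $i,i'$ share a cell of $\mathcal P$ or of $\mathcal P'$. By transitivity, $\mathcal J$ is $r$-stable. So $\mathcal P_r$ exists. By averaging, $(r+1)$-stability implies $r$-stability, so $\mathcal P_{r+1}$ refines $\mathcal P_r$.

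The sum in (1) equals
$$\frac1{(d-1)!}\,\mathbb E\,\varphi_t\big(Q(A,A_2,\dots,A_d),\,Q(B,A_2,\dots,A_d)\big),$$
where the $A_l$ are independent random cells with probabilities $p_{A_l}$. For a stable partition, we may replace $A$ and $B$ by any $i\in A$ and $j\in B$. Since $\varphi_t$ is jointly convex, refining the random cells can only increase the expectation. Thus $D_r\le D_{r+1}$. The function $Q$ depends only on the $\mathcal P_d$-cells of its arguments, which gives the formula for $D_d$.

Finally, the second-order degree profile of $i$ in [1] is, in the limit, proportional to $\big(p_sQ(i,s,[k],\dots,[k])\big)_{s\in[k]}$. It is constant on each cell of $\mathcal P_2$. ∎

## Appendix B: Proof of Lemma 2

**The case $r=2$.** Bernstein's inequality and a union bound over sign vectors give $\|W-\mathbb EW\|_\square=O(n\sqrt\lambda)$ with high probability. Centering at most doubles this norm. Alon and Naor [21] give a polynomial-time algorithm that, for any matrix $M$, finds sign vectors with $M(x)\ge c_0\|M\|_\square$, where $c_0>0$ is absolute. Apply it to $W^\circ$.

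**The relaxation for $r\ge3$.** Use $N=rn$ sign variables, $n$ for each tensor index, some possibly unused. Put
$$\delta=\Big(\frac{\log^2\lambda}{\lambda}\Big)^{2/(r-2)},\qquad \ell=\lceil\delta n\rceil,\qquad \Lambda=\binom N\ell.$$
Then $\log\Lambda=O(n\delta\log\lambda)$.

A *pseudo-expectation* $\widetilde{\mathbb E}$ is a linear functional on polynomials of degree at most $4\ell$ on $\{\pm1\}^N$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le2\ell$. Define $\|M\|_*=\max\widetilde{\mathbb E}M(x)$.

This is a norm lying between $\|M\|_\square$ and the entrywise $\ell_1$ norm. It is invariant under permutations of the first index, so $\|M^\circ\|_*\le2\|M\|_*$. Semidefinite programming finds a maximizer, to additive error one, in time $\exp(O(n\delta\log\lambda))$, which has the form $T_r(n)$. We prove below that
$$\mathbb E\|W-\mathbb EW\|_*=o(\lambda n).\tag{12}$$

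**Rounding.** Let $\widetilde{\mathbb E}$ be a maximizer for $W^\circ$. By (12), with high probability its value on $\mathbb EW^\circ$ is at least $\|\mathbb EW^\circ\|_\square-o(\lambda n)$. On any bounded set of variables, $\widetilde{\mathbb E}$ is a true expectation, so we can use the entropy argument of [20].

Draw a sequence of variables independently and uniformly. Let $H_t$ be the mean conditional entropy of the $(t+1)$-st variable given the first $t$. This sequence is nonincreasing and lies in $[0,1]$. For any fixed integer $q$, some $t\le rq$ therefore has $H_t-H_{t+r}\le1/q$.

Given the first $t$ variables, the relative entropy between the joint law of the next $r$ and the product of their marginals has mean $\sum_{j<r}(H_t-H_{t+j})\le r/q$. By Pinsker's inequality, replacing all variables by their conditional means changes the value on $\mathbb EW^\circ$, on average, by at most
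$$Kr^r\sqrt{2r/q}\;\lambda n.$$
Choose $q$ so that this is at most $\eta\lambda n/2$. Enumerate the $n^{O(1)}$ conditionings on at most $rq$ variables, and return the vector of conditional means that maximizes $W^\circ(x)$. Another use of (12) gives the guarantee.

**Proof of (12).** We follow the Kikuchi method of [15]–[17]. By Jensen's inequality, it suffices to bound $\mathbb E\|W-W''\|_*$ for an independent copy $W''$. The polynomial of this difference is $\sum_C\epsilon_Cx_C$, where $x_C=\prod_{u\in C}x_u$. The *clauses* $C$ form a Poisson process of $r$-sets with rates at most $2K\lambda/n^{r-1}$, and the $\epsilon_C$ are independent uniform signs.

Let $h=\lfloor r/2\rfloor$. An $\ell$-set $S$ of variables is *active* for a $2h$-set $C$ if $|S\cap C|=h$. The fraction of active sets is $\alpha=\Theta(\delta^h)$. Define the symmetric matrix $\mathbf K_C(S,T)=\mathbf 1\{S\triangle T=C\}$ on $\ell$-sets. For $\mathbf y=(x_S)_S$,
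$$\mathbf y^\top\mathbf y=\Lambda,\qquad \mathbf y^\top\mathbf K_C\,\mathbf y=\alpha\Lambda\,x_C.\tag{13}$$

We use the matrix Bernstein inequality [23, Theorem 6.1.1]. Independent centered symmetric $m\times m$ matrices $\mathbf X_j$ of norm at most $R$ satisfy
$$\mathbb E\Big\|\sum_j\mathbf X_j\Big\|\le\sqrt{2\Big\|\sum_j\mathbb E\mathbf X_j^2\Big\|\log 2m}+\frac R3\log2m.$$
We apply it conditionally on the clauses, with $m\le\Lambda^2$ and $R\le4$.

In both applications $\sum_j\mathbf X_j^2$ is diagonal. Each diagonal entry is at most $16$ times a count determined by the clauses. That count is Poisson or a sum of independent indicators, with mean at most some $\mu$ satisfying $\log\Lambda=o(\mu)$. By exponential moments, the largest count has expectation at most $2\log\Lambda+2\mu$. Hence
$$\mathbb E\Big\|\sum_j\mathbf X_j\Big\|=o(\mu).\tag{14}$$

*Even $r$.* Take $\mathbf X_C=\epsilon_C\mathbf K_C$. The count for row $S$ is the number of clauses for which $S$ is active. We may take $\mu=\Theta(\lambda n\delta^h)=\Theta(n\delta\log^2\lambda)$. By (13) and (14),
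$$\mathbb E\|W-W''\|_*\le\alpha^{-1}o(\mu)=o(\lambda n).$$

*Odd $r$.* Write each clause as its first variable $w$ together with a *tail* $C$ of $2h$ variables. Discard all clauses at $w$ if there are more than $4K\lambda$ of them, or if two of their tails intersect. For a given clause, these events have probabilities $o(1)$ and $O(\lambda^2/n)$. The discarded clauses thus contribute $o(\lambda n)$ in expectation.

For a remaining tail $C$ at $w$, set to zero the rows of $\mathbf K_C$ that are active for another tail at $w$. This preserves symmetry, because the tails are disjoint. It removes a fraction $O(\lambda\delta^h)=O(\sqrt\delta\log^2\lambda)=o(1)$ of the nonzero entries. Rescale by a factor at most two to obtain a matrix $\mathbf K'_C$ that again satisfies (13). Put
$$\mathbf X_w=\sum_{C\ne C'\text{ at }w}\epsilon_C\epsilon_{C'}\,\mathbf K'_C\otimes\mathbf K'_{C'}.$$

Given the clauses, these matrices are independent, centered and symmetric. Each row has at most one nonzero entry, of size at most four. Row $(S,S')$ is nonzero only if $S$ and $S'$ are active for two distinct tails at $w$. These events are independent over $w$ and have probability $O(\lambda^2\delta^{2h})$. So (14) applies with $\mu=\Theta(n\lambda^2\delta^{2h})=\Theta(n\delta\log^4\lambda)$.

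Let $\psi_w=\sum_{C\text{ at }w}\epsilon_Cx_C$. For every pseudo-expectation, Cauchy–Schwarz and (13) give
$$\Big(\widetilde{\mathbb E}\sum_wx_w\psi_w\Big)^2\le n\sum_w\widetilde{\mathbb E}\psi_w^2\le n\Big(\#\{\text{clauses}\}+\alpha^{-2}\Big\|\sum_w\mathbf X_w\Big\|\Big).$$
The right side has expectation $O(\lambda n^2)+o(\lambda^2n^2)$. This proves (12). ∎

## References

[1] Q. Zhang and V. Y. F. Tan, "Exact recovery in the general hypergraph stochastic block model," arXiv:2105.04770.

[2] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

[3] I. Dumitriu and H.-X. Wang, "Optimal and exact recovery on the general nonuniform hypergraph stochastic block model," arXiv:2304.13139.

[4] J. Gaudio and N. Joshi, "Community detection in the hypergraph SBM: Exact recovery given the similarity matrix," arXiv:2208.12227.

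[5] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, 2018.

[6] D. Kunisky, "Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models," arXiv:2412.21155.

[7] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[8] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

[9] D. Fu and Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113.

[10] C. Rush, F. Skerman, A. S. Wein, and D. Yang, "Is it easier to count communities than find them?" arXiv:2212.10872.

[11] A. Skeja, D. Gutiérrez Espinoza, F. Skerman, and A. S. Wein, "Sharp low-degree thresholds for planted-vs-planted testing," arXiv:2606.05266.

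[12] J. Ding, Y. Hua, L. Slot, and D. Steurer, "Low degree conjecture implies sharp computational thresholds in stochastic block model," arXiv:2502.15024.

[13] U. Feige, "Relations between average case complexity and approximation complexity," *STOC*, 2002.

[14] M. Alekhnovich, "More on average case vs approximation complexity," *FOCS*, 2003.

[15] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," *FOCS*, 2019.

[16] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random," *STOC*, 2022.

[17] J.-T. Hsieh, P. K. Kothari, and S. Mohanty, "A simple and sharper proof of the hypergraph Moore bound," *SODA*, 2023.

[18] A. Schmidhuber and M. B. Hastings, "The Kikuchi hierarchy is sharp for $k$XOR," arXiv:2607.29672.

[19] A. Basu, J.-T. Hsieh, A. D. Lin, and P. Manohar, "Solving random planted CSPs below the $n^{k/2}$ threshold," arXiv:2507.10833.

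[20] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[21] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, 2006.

[22] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz, "SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics," *COLT*, 2023.

[23] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
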